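\documentclass[smallextended]{svjour3}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\Sb}{\mathbb S}
\newcommand{\E}{\mathbf E}
\newcommand{\B}{\mathcal B}
\newcommand{\Cl}{\mathcal C}
\newcommand{\St}{\mathcal S}
\newcommand{\m}{\mathfrak m}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ii}{\mathrm i}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\title{Stratified Continuation for Nonconvex Semidefinite Programming at Polynomial Cost per Stationary Point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper bounds the cost of following the KKT pairs of a one-parameter family of nonlinear semidefinite programs through the inertia stratification. No convexity, constraint qualification, second order condition or strict complementarity is assumed. After a random canonical perturbation of scale $\sigma$, the expected number of Newton steps is at most a polynomial in the dimension, in $1/\sigma$ and in a bound on the derivatives, multiplied by the average number of stationary points of the associated proximal penalty functions. The same bound controls the length of the KKT curve, its number of inertia changes, and the conditioning of all its end points. The proof bounds the volume of the KKT manifold by a count of stationary points, and then shows that this volume cannot concentrate near the lower-dimensional strata. The statement fails for complementarity problems that do not come from optimization. As consequences, continuation has polynomial smoothed complexity for problems with a fixed number of nonconvex variables, including bilinear matrix inequalities, and for quadratic problems of fixed matrix order with any number of negative curvature directions.

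\medskip
\noindent{\bf Key words:} nonlinear semidefinite programming; nonconvex optimization; stratification; continuation; smoothed analysis; Newton's method
\end{abstract}

\section{Introduction}\label{sec:intro}

We study the family of nonlinear semidefinite programming (NLSDP) problems
\begin{equation}\label{prog}
\begin{aligned}
\min_{x\in\X}\quad & f(x,t)-\la \xi_x,x\ra\\
\text{s.t.}\quad & g(x,t)+\xi_y\in\Sb_+ .
\end{aligned}
\end{equation}
Here $\X$ is a Euclidean space, $\Sb$ is the space of symmetric matrices of order $n$ with a prescribed block diagonal pattern, and $\Sb_+$ is its positive semidefinite cone. A single block gives the usual NLSDP, and blocks of order one give nonlinear programming. The data $f$ and $g$ are of class $C^3$ and need not be convex in any sense. The scalar $t$ is a homotopy or model parameter, and $\xi=(\xi_x,\xi_y)$ is a canonical perturbation.

The Karush--Kuhn--Tucker (KKT) system of \eqref{prog} is nonsmooth, and the classical local theory of Newton's method for it rests on strong regularity \cite{Sun}. Bao, Ding, Feng and Li \cite{BDFL} showed that the system is smooth on each set where the matrix $G=g+\xi_y+y$, with $y$ the multiplier, has fixed inertia. On this stratification they built a Gauss--Newton method. With a suitable eigenvalue threshold, its accumulation points are directionally stationary for the squared residual. If such a point satisfies a second order condition and a constraint qualification, then it is a KKT pair and the convergence is fast. These results are asymptotic. They do not say how many strata a Newton method must visit, how many steps it needs before the fast phase, or how small the threshold must be.

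Continuation is the standard way to reach a KKT pair of a nonconvex problem by Newton steps alone. Generically the KKT pairs form a piecewise smooth curve \cite{KH,JJT}, and a bounded curve that starts at a unique solution must reach the target problem \cite{CMY,YY}. Regularity of the solutions is generic as well \cite{AHO,DGS}, and a parametric linear SDP has finitely many transition points \cite{HMTT}. These statements give no useful bound on the work. Polynomial bounds are known for complex polynomial systems \cite{SS,BC}, for perturbed linear programs \cite{ST,DH,BBHK}, and for low-rank quasi-concave minimization over integral polytopes \cite{KN}. For linear SDP, see also the smoothing Newton method of \cite{DDLZ} and the recent probabilistic analysis \cite{AA}. We know of no comparable result for nonconvex NLSDP. There the curve can turn back in $t$, the faces of the cone rotate along it, and the KKT Jacobian can be singular on a whole open stratum.

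One obstruction is evident: the curve is long if the problem has many KKT pairs. We prove that, in a robust form, this is the only obstruction. Let $\xi$ be random at scale $\sigma$. Let $\m$ be the average number of stationary points of the proximal penalty functions
\begin{equation}\label{penalty}
f(x,t)-\la\xi_x,x\ra+\frac{\eta_1}{2}\|x\|^2+\frac1{2\eta_2}\operatorname{dist}\bigl(g(x,t)+\xi_y,\Sb_+\bigr)^2,\qquad 0<\eta_1,\eta_2\le\sigma,
\end{equation}
near the region of interest (Definition~\ref{def:mult}). We attach to the KKT curve a \emph{condition length} $\Cl$ and show in Theorem~\ref{thm:main} that
\[
\E\,\Cl\le C L^6N^{18}\sigma^{-4}\,\m ,
\]
where $N$ is the number of primal and dual variables and $L$ bounds the derivatives of the data. Theorem~\ref{thm:alg} gives an explicit Newton method that follows the curve, through all folds and inertia changes, in $O(\Cl)$ steps. The exponents are not optimized. What matters is that they are absolute constants and that $\m$ enters linearly.

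The complexity analysis is thus reduced to counting. If the problem becomes convex once $k$ variables are fixed, then $\m\le C(5L/\sigma)^{2k}$. This class contains the bilinear matrix inequalities with few complicating variables that arise in control \cite{TA}, and it is NP-hard already for $k=1$ \cite{PV}. For fixed $k$ we can even locate all KKT pairs in a given ball in smoothed polynomial time. If the data are quadratic and $n$ is fixed, then $\m$ is polynomial in $N$ however many directions of negative curvature there are.

The proof has two parts. First, the graph of the KKT solution mapping is a Lagrangian submanifold, so its volume element is the modulus of a complex determinant. This pointwise fact is taken from calibrated geometry \cite{HL}. We observe that the determinant is the Jacobian of the stationarity system of \eqref{penalty} at imaginary values of $\eta$. Polynomial extrapolation then bounds the volume by $\m$. Second, the denominators in the derivative of the semidefinite projection cancel against the Vandermonde factor of the eigenvalue coordinates, as they do in the computation of intrinsic volumes in \cite{AB}. The volume density therefore behaves like a polynomial in the eigenvalue gaps and cannot concentrate near singular matrices. The resulting estimate is akin to Wegner's \cite{Weg}. Averaging the cost of a path by integral geometry goes back to \cite{Ren,SS}, and we take the use of log-Lipschitz noise from \cite{DH}.

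Section~\ref{sec:pre} describes the KKT curve and the perturbation model. Section~\ref{sec:vol} proves the bound on the condition length, and Section~\ref{sec:alg} presents the algorithm. Section~\ref{sec:app} gives the applications and a counterexample for nonsymmetric systems. Section~\ref{sec:con} concludes. Two local lemmas are proved in the appendices.

\section{Preliminaries}\label{sec:pre}

The following notation is used.
\begin{itemize}
\item $m=\dim\X\ge1$, $d=\dim\Sb\ge n\ge 1$ and $N=m+d$.
\item $\|\cdot\|$: the Euclidean (Frobenius) norm, or the induced norm of an operator.
\item $\Pi_+$ and $\Pi_-$: the projections onto $\Sb_+$ and $-\Sb_+$.
\item $\lambda_1\ge\dots\ge\lambda_n$: the eigenvalues of $G\in\Sb$, with orthonormal eigenvectors $P_1,\dots,P_n$, each supported in one block.
\item $C$ and the constants in $O(\cdot)$: absolute constants, which may change from line to line.
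\end{itemize}

\subsection{The KKT curve}

For $u=(x,y)$ and $z=(x,G)$ in $\X\times\Sb$, put
\[
\Phi(u,t)=\bigl(\nabla_x f(x,t)+\nabla_x g(x,t)y,\ -g(x,t)\bigr),\qquad \Pi z=(x,\Pi_-G),
\]
where $\nabla_xg$ is the adjoint of the derivative. Write $w=(z,t)$. We use the normal map \cite{Rob}
\[
H(w)=\Phi(\Pi z,t)+z-\Pi z .
\]
The map $z\mapsto\Pi z$ is a bijection from the solutions of $H(z,t)=\xi$ to the KKT pairs of \eqref{prog}. The \emph{KKT curve} is
\[
\Gamma=\{w\mid H(w)=\xi,\ t\ge0\}.
\]
We work in $\B=\{w\mid\|z\|\le1,\ 0\le t\le1\}$ and fix $L\ge1$ such that
\begin{equation}\label{eq:L}
\|\Phi'(u,t)\|\le L\quad\text{and}\quad\|\Phi''(u,t)\|\le L\qquad\text{for }\|u\|\le2,\ |t|\le2 .
\end{equation}
A ball of radius $R$ is reduced to this case by passing to $f(Rx,t)/R^2$, $g(Rx,t)/R$ and $\xi/R$. The map $H$ is $2L$-Lipschitz for $\|z\|\le2$, $|t|\le2$.

If $G$ is nonsingular, then $\Pi$ is smooth near $z$ and $D=\Pi'(z)$ is self-adjoint. It is the identity on $\X$. For $i,j$ in the same block, $P_iP_j^\top+P_jP_i^\top$ is an eigenvector of $D$ with eigenvalue
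\begin{equation}\label{eq:D}
0\ \text{ if }\lambda_i,\lambda_j>0,\qquad 1\ \text{ if }\lambda_i,\lambda_j<0,\qquad \frac{|\lambda_j|}{\lambda_i+|\lambda_j|}\ \text{ if }\lambda_i>0>\lambda_j .
\end{equation}
The Jacobian of $H$ with respect to $z$ is
\begin{equation}\label{eq:J}
J=MD+\Id-D,\qquad M=\partial_u\Phi(\Pi z,t).
\end{equation}
Let $S(x,y)=(x,-y)$. Then $S$ commutes with $D$, and $SM$ is symmetric because it is the Hessian of the Lagrangian $f+\la y,g\ra$.

\subsection{Strata and walls}

The \emph{spectral values} of $w$ are the $n+1$ numbers $\lambda_1,\dots,\lambda_n,t$. Let $\delta_1(w)\le\delta_2(w)$ be the two smallest of their moduli. The \emph{open stratum} $\St_p$ consists of the points with $t>0$ at which $G$ is nonsingular and has $p$ positive eigenvalues. The points with $t\ge0$ and $\delta_1=0<\delta_2$ form a smooth hypersurface, whose components we call \emph{walls}. Its unit normal is the gradient of the vanishing spectral value. Treating $t=0$ as a wall lets us handle termination and inertia changes together.

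Where $\lambda_p>\lambda_{p+1}$ (everywhere, if $p=0$ or $p=n$), define
\[
\Pi_pz=\Bigl(x,\sum_{i>p}\lambda_iP_iP_i^\top\Bigr),\qquad H_p(w)=\Phi(\Pi_pz,t)+z-\Pi_pz .
\]
This is a $C^2$ extension of $H|_{\St_p}$ across the adjacent walls. Its curvature is governed by $\delta_2$ rather than $\delta_1$. Put
\[
\Lambda(w)=L\bigl(1+1/\delta_2(w)\bigr).
\]
The next lemma is proved in Appendix~\ref{app:smooth}.

\begin{lemma}\label{lem:smooth}
Let $\bar w\in\B$ lie in the closure of $\St_p$, with $\delta_2(\bar w)>0$. On the ball of radius $1/(4\Lambda(\bar w))$ about $\bar w$, the map $H_p$ is $C^2$ and $\|H_p''\|\le12\Lambda(\bar w)$.
\end{lemma}

Let $\varsigma(w)$ be the $N$-th singular value of the $N\times(N+1)$ matrix $H_p'(w)$, and set
\[
r(w)=\frac{\min\{\varsigma(w),1\}}{32\Lambda(w)} .
\]
Unless $p$ is specified, it is the index of the open stratum containing $w$. At a wall point, let $\chi(w)$ be the smallest singular value of the differential of $H$ restricted to the wall. This is a modulus for stratum-restricted regularity in the sense of \cite{BDFL}. On $\B$ we have $\varsigma,\chi\le2L$ and $\delta_2\le1$.

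We call $\xi$ \emph{regular} if $\delta_2>0$ on $\Gamma$, $\varsigma>0$ at the points of $\Gamma$ in open strata, and $\chi>0$ at its wall points. Fix a sign. Where $\varsigma>0$, let $T(w)$ be the unit vector in $\ker H_p'(w)$ for which $\det[H_p'(w);T(w)^\top]$ has that sign.

\begin{lemma}\label{lem:regular}
Almost every $\xi$ is regular. For regular $\xi$, the set $\Gamma$ is a piecewise $C^2$ one-dimensional manifold with boundary $\Gamma\cap\{t=0\}$, and $T$ orients it.
\end{lemma}

\begin{proof}
The set $\{\delta_2=0\}$ is a finite union of manifolds of dimension at most $N-1$, so its image under the locally Lipschitz map $H$ is null. Sard's theorem applies to the $C^2$ restrictions of $H$ to the open strata and to the walls. This proves the first claim.

Consider a wall point of $\Gamma$, with unit normal $e$. Since $\chi>0$, the curve $\{H_p=\xi\}$ crosses the wall transversally for each adjacent stratum $\St_p$. Locally $\Gamma$ consists of one half of each such curve. Moreover,
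\[
\det[H_p';e^\top]=\la e,T\ra\det[H_p';T^\top].
\]
The left side depends only on the restriction of $H_p'$ to $e^\perp$, which is the same for both adjacent strata. Hence $\la e,T\ra$ has the same sign on both sides. \qed
\end{proof}

\begin{definition}\label{def:cl}
For a compact set $\Omega\subseteq\B$ and regular $\xi$, the \emph{condition length} is
\begin{equation}\label{eq:cl}
\Cl_\Omega=\int_{\Gamma\cap\Omega}\Bigl(\frac1r+\frac1{\sqrt{r\delta_1}}\Bigr)ds+\sum_{\text{wall points of }\Gamma\cap\Omega}\frac{L}{\chi\sqrt{\delta_2}} ,
\end{equation}
where $ds$ is arc length.
\end{definition}

The curve $\Gamma\cap\Omega$ has length at most $\Cl_\Omega$ and at most $2\Cl_\Omega$ inertia changes. Each of its points with $t=0$ satisfies
\begin{equation}\label{eq:endpoint}
\|J^{-1}\|\le\Cl_\Omega/L\qquad\text{and}\qquad\min_i|\lambda_i|\ge1/(4\Cl_\Omega^2).
\end{equation}
The second quantity is the one that the correction threshold of \cite{BDFL} has to stay below.

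\subsection{The perturbation model}

Throughout, $0<\sigma\le1$, and $\xi$ has a density $\rho$ with
\begin{equation}\label{eq:loglip}
|\log\rho(\xi)-\log\rho(\xi')|\le\|\xi-\xi'\|/\sigma .
\end{equation}
The data $f$ and $g$ are not random. The basic example is $\rho\propto\exp(-\|\xi\|/\sigma)$. By Stirling's formula, the centered Gaussian density with covariance $N\sigma^2\Id$ is at most $\sqrt2$ times this density. Our upper bounds on expectations therefore transfer to Gaussian noise.

For $\eta=(\eta_1,\eta_2)$, let
\[
H_\eta(w)=H(w)+(\eta_1x,\eta_2\Pi_-G),\qquad J_\eta=\partial_zH_\eta .
\]
If $\eta_2>0$, the second component of $H_\eta(w)=\xi$ reads $g+\xi_y=\Pi_+G+\eta_2\Pi_-G$. It determines $G$ and gives $\Pi_-G=\Pi_-(g+\xi_y)/\eta_2$. So the solutions of $H_\eta(\cdot,t)=\xi$ correspond one to one to the stationary points of \eqref{penalty}.

\begin{definition}\label{def:mult}
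Let $\Omega^\sigma=\{w\mid t\ge0,\ \operatorname{dist}(w,\Omega)\le\sigma\}$. The \emph{multiplicity} of \eqref{prog} near $\Omega$ is
\[
\m(\Omega)=\frac1{\sigma^2}\int_{[0,\sigma]^2}\int_0^2\E\,\#\{z\mid(z,t)\in\Omega^\sigma,\ H_\eta(z,t)=\xi\}\,dt\,d\eta .
\]
\end{definition}

\section{The volume of the KKT manifold}\label{sec:vol}

This section proves the main result.

\begin{theorem}\label{thm:main}
For all $C^3$ data satisfying \eqref{eq:L}, every density satisfying \eqref{eq:loglip}, and every compact set $\Omega\subseteq\B$,
\[
\E\,\Cl_\Omega\le CL^6N^{18}\sigma^{-4}\,\m(\Omega).
\]
\end{theorem}

The proof compares both sides with one measure. Set
\[
\kappa=\frac{\sigma}{2N^2},\qquad \omega=\sqrt{\det(J^\top J+\kappa^2D^2)},\qquad d\mu=\omega(w)\,\rho(H(w))\,dw .
\]
For fixed $t$, the function $\omega$ is the volume element of the manifold $\{(H(z,t),\kappa\Pi z)\}$, a rescaled graph of the KKT solution mapping. Unlike $|\det J|$, it never vanishes.

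Two of the steps below use the following consequence of Markov's inequality.

\begin{lemma}\label{lem:markov}
Let $Q$ be a complex polynomial of degree at most $N$, let $\ell>0$, and let $\zeta\in\mathbb C$ satisfy $|\zeta|\le\ell/(2N^2)$. Then
\[
|Q(\zeta)|\le\frac{CN^2}{\ell}\int_0^\ell|Q(s)|\,ds .
\]
\end{lemma}

\begin{proof}
Let $A=\max_{[0,\ell]}|Q|$. Markov's inequality \cite{BE} states that $|Q'|\le2N^2A/\ell$ on $[0,\ell]$. Iterating it and summing the Taylor series at $0$ gives $|Q(\zeta)|\le A\exp(2N^2|\zeta|/\ell)\le3A$. The inequality also shows that $|Q|\ge A/2$ on a subinterval of length $\ell/(4N^2)$. \qed
\end{proof}

\subsection{Estimates on the open strata}

\begin{lemma}\label{lem:lag}
Let $SM$ be symmetric, and let $D$ be symmetric and commute with $S$. Define $J$ by \eqref{eq:J} and put $\widehat J=J+\ii\kappa SD$. Then
\begin{equation}\label{eq:lag}
\widehat J^*\widehat J=J^\top J+\kappa^2D^2,\qquad\text{so that}\qquad\omega=|\det\widehat J| .
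\end{equation}
Moreover, the following statements hold:
\begin{itemize}
\item[(a)] if $\|M\|\le L$, then $\|\widehat J^{-1}\|\le3L/\kappa$;
\item[(b)] for fixed $D$, the function $\log\omega$ is $(N/\kappa)$-Lipschitz on the space of such $M$.
\end{itemize}
\end{lemma}

\begin{proof}
The operator $DSJ=D(SM)D+SD(\Id-D)$ is symmetric. So the cross term $\ii\kappa(J^\top SD-DSJ)$ in $\widehat J^*\widehat J$ vanishes, which proves \eqref{eq:lag}. In particular $\|Jh\|\le\|\widehat Jh\|$ and $\kappa\|Dh\|\le\|\widehat Jh\|$. Since $h=Jh+(\Id-M)Dh$, the operator $\widehat J$ is invertible and (a) holds. The derivative of $\log\omega$ in a direction $\dot M$ is $\operatorname{Re}\operatorname{tr}(D\widehat J^{-1}\dot M)$, and $\|D\widehat J^{-1}\|\le1/\kappa$. This gives (b). \qed
\end{proof}

The identity \eqref{eq:lag} turns a volume into a count.

\begin{proposition}\label{prop:volume}
We have $\mu(\Omega^\sigma)\le CN^4\,\m(\Omega)$.
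\end{proposition}

\begin{proof}
At a fixed point $w$, the determinant $\det J_\eta$ is a polynomial of degree at most $N$ in each of $\eta_1$ and $\eta_2$. Its value at $\eta=(\ii\kappa,-\ii\kappa)$ is $\det\widehat J$. Applying Lemma~\ref{lem:markov} in each variable with $\ell=\sigma$, we obtain
\[
\omega\le\frac{CN^4}{\sigma^2}\int_{[0,\sigma]^2}|\det J_\eta|\,d\eta .
\]
On $\Omega^\sigma$ we have $\|H_\eta-H\|\le2\sigma$, so $\rho(H)\le C\rho(H_\eta)$ by \eqref{eq:loglip}. For fixed $\eta$ and $t$, the area formula \cite{EG} gives
\[
\int_{\{z\mid(z,t)\in\Omega^\sigma\}}|\det J_\eta|\,\rho(H_\eta)\,dz=\E\,\#\{z\mid(z,t)\in\Omega^\sigma,\ H_\eta(z,t)=\xi\}.
\]
Integration over $t$ and $\eta$ completes the proof. \qed
\end{proof}

The next lemma controls the conditioning of the curve, even on strata where $J$ is singular everywhere. Let $V(w)$ be the product of the $N-1$ largest singular values of $H'(w)$.

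\begin{lemma}\label{lem:minor}
At the points of $\B$ in open strata, $V\le18L^3\kappa^{-2}\omega$.
\end{lemma}

\begin{proof}
Let $s_1\ge s_2\ge\cdots$ denote singular values. The matrix $H'$ is $J$ with one column appended, so $s_{j+1}(H')\le s_j(J)$. By \eqref{eq:lag}, $s_j(J)\le s_j(\widehat J)$. Hence
\[
V\le\|H'\|\prod_{j\le N-2}s_j(\widehat J)\le2L\,\omega\,\|\widehat J^{-1}\|^2 ,
\]
and Lemma~\ref{lem:lag}(a) applies. \qed
\end{proof}

\subsection{Estimates across strata}

We now show that $\mu$ has little mass near the walls. By \eqref{eq:D}, $\omega$ has a limit at a wall point from each adjacent open stratum. On the walls, $\omega$ denotes the largest such limit and $dA$ denotes surface measure. Put
\[
\ell=\frac{\kappa}{4LN^{3/2}} .
\]

\begin{proposition}\label{prop:wegner}
We have
\[
\int_\Omega\frac{d\mu}{\sqrt{\delta_1\delta_2}}\le\frac{CN^4}{\ell}\,\mu(\Omega^\sigma)
\qquad\text{and}\qquad
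\int_{\text{walls}\,\cap\,\Omega}\frac{\omega\,\rho(H)}{\sqrt{\delta_2}}\,dA\le\frac{CN^4}{\ell^{3/2}}\,\mu(\Omega^\sigma).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: gap coordinates.} In this proof the eigenvalues are not ordered. Write $G=P\operatorname{Diag}(\lambda)P^\top$, with $\lambda\in\R^n$ and $P$ block diagonal and orthogonal. Weyl's integration formula, applied to each block, gives $dG=c_0\Delta\,d\lambda\,dP$. Here $c_0$ is a constant, $dP$ is Haar measure, and $\Delta$ is the product of $|\lambda_i-\lambda_j|$ over the pairs $i<j$ in the same block.

Divide the set of $(\lambda,t)$ with $t>0$ into chambers, according to the signs of the $\lambda_i$ and the order of $|\lambda_1|,\dots,|\lambda_n|,t$. Let $\delta_1\le\dots\le\delta_{n+1}$ be these moduli. On each chamber the gaps
\[
a_1=\delta_1,\qquad a_j=\delta_j-\delta_{j-1}\quad(2\le j\le n+1)
\]
are linear coordinates with Jacobian $\pm1$, ranging over $\R^{n+1}_+$. Fix $x$, $P$ and a chamber, and write $w=w(a)$. Up to the factor $c_0$, the density of $\mu$ is
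\[
q(a)=\Delta(a)\,\omega(w(a))\,\rho(H(w(a))).
\]
It extends continuously to $\{a_1=0<a_2\}$, which parametrizes the walls. The vanishing spectral value has a gradient of norm one. So $dA$ is given by the same formula as $dw$, with $a_1=0$ and $da_1$ omitted, each wall being covered once from each adjacent stratum.

\emph{Step 2: a mean value inequality.} Let $w(a)\in\Omega$ and $a_2>0$. For $b\in[0,\ell]^2$, write $a+b$ for the vector with $b$ added to its first two entries. We claim that $w(a+b)\in\Omega^\sigma$ and
\begin{equation}\label{eq:mean}
q(a)\le\frac{CN^4}{\ell^2}\int_{[0,\ell]^2}q(a+b)\,db .
\end{equation}
Each spectral value moves by at most $2\ell$, and $n+1\le N$. Thus
\begin{equation}\label{eq:shift}
\|w(a+b)-w(a)\|\le2\ell\sqrt N=\frac{\kappa}{2LN}\le\sigma ,
\end{equation}
which proves the first claim.

Let $M_0$ be the value of $M$ at $w(a)$, let $D_b$ be the value of $D$ at $w(a+b)$, and define
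\[
Q(b)=\Delta(a+b)\det\bigl((M_0+\ii\kappa S)D_b+\Id-D_b\bigr).
\]
Compute the determinant in the eigenbasis of \eqref{eq:D}, which does not depend on $b$. Multiply the column indexed by a pair $i<j$ by the factor $|\lambda_i-\lambda_j|$ of $\Delta$. If $\lambda_i$ and $\lambda_j$ have the same sign, the column is constant and the factor is affine in $b$. If they have opposite signs, the factor cancels the denominator in \eqref{eq:D}. In both cases the new column is affine in $b$, and the remaining columns are constant. Hence $Q$ is a polynomial of degree at most $N$.

By \eqref{eq:shift}, passing from $w(a)$ to $w(a+b)$ changes $M$ by at most $\kappa/N$ and $H$ by at most $\sigma$. Lemma~\ref{lem:lag}(b) and \eqref{eq:loglip} therefore give
\[
|Q(b)|\,\rho(H(w(a)))\le Cq(a+b).
\]
At $b=0$ the left side equals $q(a)$. Applying Lemma~\ref{lem:markov} with $\zeta=0$ in $b_1$ and in $b_2$ proves \eqref{eq:mean}.

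\emph{Step 3: integration.} We have $\delta_1\delta_2\ge a_1a_2$. Multiply \eqref{eq:mean} by $(a_1a_2)^{-1/2}$, integrate over $\{a\mid w(a)\in\Omega\}$, and substitute $a'=a+b$. The integral of $s^{-1/2}$ over any interval in $\R_+$ of length at most $\ell$ is at most $2\sqrt\ell$. So for fixed $a'$ the integral over $b$ is at most $4\ell$, and
\[
\int_{w(a)\in\Omega}\frac{q(a)}{\sqrt{a_1a_2}}\,da\le\frac{CN^4}{\ell}\int_{w(a')\in\Omega^\sigma}q(a')\,da' .
\]
For the walls, set $a_1=0$ in \eqref{eq:mean}, multiply by $a_2^{-1/2}=\delta_2^{-1/2}$, and integrate over $a_2,\dots,a_{n+1}$. Now $a_1'=b_1$, and the integral over $b_2$ is at most $2\sqrt\ell$. This gives the same right side with $\ell^{3/2}$ in place of $\ell$. It remains to integrate over $x$ and $P$ and to sum over the chambers. \qed
\end{proof}

\subsection{The expected condition length}

\begin{proof}[of Theorem~\ref{thm:main}]
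The product of all singular values of $H'$ is $V\varsigma$. By the coarea formula \cite{EG}, the integral in \eqref{eq:cl} has expectation
\[
\int_\Omega\Bigl(\frac\varsigma r+\frac\varsigma{\sqrt{r\delta_1}}\Bigr)V\rho(H)\,dw .
\]
On $\B$ we have $\varsigma\le2L$ and $\Lambda\le2L/\delta_2$, so $\varsigma/r\le128L^2/\delta_2$. Since $\delta_1\le\delta_2$, the bracket is at most $CL^2(\delta_1\delta_2)^{-1/2}$. By Lemma~\ref{lem:minor} and Proposition~\ref{prop:wegner}, the expectation is at most $CL^5\kappa^{-2}N^4\ell^{-1}\mu(\Omega^\sigma)$.

Restriction to a hyperplane does not increase singular values. So the Jacobian determinant of $H$ restricted to a wall is at most $\chi V$ in modulus, where $V$ is the limit from either side. By the area formula, the sum in \eqref{eq:cl} has expectation at most
\[
L\int_{\text{walls}\,\cap\,\Omega}\frac{V\rho(H)}{\sqrt{\delta_2}}\,dA\le CL^4\kappa^{-2}N^4\ell^{-3/2}\mu(\Omega^\sigma).
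\]
The theorem follows from Proposition~\ref{prop:volume}, because $\kappa^{-1}=2N^2/\sigma$ and $\ell^{-1}=8LN^{7/2}/\sigma$. \qed
\end{proof}

\begin{remark}
A factor of this kind is needed. The length of a curve is at least the integral over $t$ of the number of its points at parameter $t$. Hence $\Cl_\Omega$ is at least the integrated number of KKT pairs in $\Omega$. Likewise, for some $\eta\in[0,\sigma]^2$, the curve $\{H_\eta=\xi\}\cap\Omega^\sigma$ has expected length at least $\m(\Omega)$.
\end{remark}

\section{A Newton continuation method based on stratification}\label{sec:alg}

We now give a method whose cost is $O(\Cl_\Omega)$. It needs the bound $L$, but neither $\sigma$ nor an eigenvalue threshold. It makes two kinds of moves:
\begin{itemize}
\item an \emph{advance} follows $\Gamma$ inside the current open stratum;
\item a \emph{pivot} locates the next wall and changes the inertia by one.
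\end{itemize}

\subsection{The algorithm formulation}

A step length proportional to $\delta_1$ would never reach a wall. We shorten the step only when the curve is both close to a wall and nearly tangent to it.

Fix $p$. If $\delta_1(w)<2r(w)$, then $\delta_1<\delta_2/16$, so the spectral value of smallest modulus is simple and smooth near $w$. Let $\phi$ be this value if it is $t$ or one of $\lambda_1,\dots,\lambda_p$, and its negative otherwise. Thus $\phi>0$ on $\St_p$. Put $\dot\phi=\la\nabla\phi,T\ra$ and
\[
\nu(w)=\begin{cases}\max\bigl\{\sqrt{\delta_1/r},\ |\dot\phi|\bigr\}&\text{if }\delta_1<r,\\ 1&\text{otherwise.}\end{cases}
\]
Let $c>0$ be a sufficiently small absolute constant, as required in Appendix~\ref{app:step}.

\begin{algorithm}[ht]
\caption{Stratified Newton continuation}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} a point $w\in\Gamma\cap\St_p$ and the sign that defines $T$.
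\Loop
\State Compute $r$, $T$ and $\nu$ at $(w,p)$. Set $h=cr\nu$ and $p^+=p$.
\If{$\delta_1(w)<r$ and $\phi(w)+2h\dot\phi(w)<0$}
\State \emph{Pivot:} let $\mathcal F(w')=\bigl(H_p(w')-\xi,\ \phi(w')\bigr)$.
\State Set $p^+=p-1$ if $\phi=\lambda_p$, and $p^+=p+1$ if $\phi=-\lambda_{p+1}$.
\Else
\State \emph{Advance:} let $\mathcal F(w')=\bigl(H_p(w')-\xi,\ \la T,w'-w\ra-h\bigr)$.
\EndIf
\State Generate Newton iterates $w^0=w,w^1,w^2,\dots$ for $\mathcal F=0$.
\State If this is a pivot with $\phi=t$, iterate to the desired accuracy and \textbf{stop}.
\State Otherwise iterate until $\|w^j-w^{j-1}\|\le c^2r\nu^2$, with $r,\nu$ evaluated at $(w^j,p^+)$.
\State Set $(w,p)\gets(w^j,p^+)$.
\EndLoop
\end{algorithmic}
\end{algorithm}

Each Newton step uses one evaluation of $\Phi$ and $\Phi'$, one eigenvalue decomposition of order $n$, and a bounded number of matrix factorizations of order at most $N+1$.

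\subsection{The complexity analysis}

The iterates need not lie on $\Gamma$. We say that $(w,p)$ \emph{represents} a point $\bar w\in\Gamma\cap\B$ if $\|w-\bar w\|\le c^2r(w)\nu(w)^2$ and the oriented curve $\Gamma$ runs in $\St_p$ immediately after $\bar w$. The following lemma is proved in Appendix~\ref{app:step}.

\begin{lemma}\label{lem:step}
Let $\xi$ be regular and let $(w,p)$ represent $\bar w$. The Newton iterates of the next iteration converge to a point $w^+\in\Gamma$, with $\|w^j-w^+\|\le2^{-2^j}r(w)$. The oriented arc from $\bar w$ to $w^+$ has its interior in $\St_p$. If $w^+\in\B$, then the following statements hold:
\begin{itemize}
\item[(a)] in an advance, $w^+\in\St_p$, at most three Newton steps are taken, and the arc contributes at least $c/4$ to the integral in \eqref{eq:cl};
\item[(b)] in a pivot, $w^+$ is a wall point, and if $\phi\ne t$, then $O(L/\chi(w^+))$ Newton steps are taken.
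\end{itemize}
In both cases, unless the algorithm stops, the new pair represents $w^+$.
\end{lemma}

\begin{theorem}\label{thm:alg}
Let $\xi$ be regular. Suppose that the oriented arc of $\Gamma$ from the initial point stays in $\Omega$ until it reaches a point $w^*$ with $t=0$. Then Algorithm~\ref{alg} detects every inertia change on this arc, identifies the inertia at $w^*$, and converges quadratically to $w^*$. For $0<\varepsilon\le1/2$, it comes within distance $\varepsilon$ of $w^*$ after at most
\[
C\,\Cl_\Omega+\log_2\log_2(1/\varepsilon)
\]
Newton steps in total.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:step} and induction, successive iterations cover consecutive pieces of the arc, and every wall point is met by a pivot. The pieces do not overlap, because a component of $\Gamma$ with a boundary point is not a circle. By (a), the number of advances is at most $4/c$ times the integral in \eqref{eq:cl}. By (b) and $\delta_2\le1$, the pivots before the last cost at most a constant times the sum in \eqref{eq:cl}. The last pivot has error at most $2^{-2^j}$ after $j$ steps. \qed
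\end{proof}

The same count applies to any run of iterations whose arcs lie in $\Omega$ and do not overlap. Under the usual hypotheses of homotopy methods we obtain global convergence with a complexity bound.

\begin{corollary}\label{cor:global}
Let $\Xi$ be a measurable set of perturbations with the following property. For $\xi\in\Xi$, problem \eqref{prog} has exactly one KKT pair at $t=1$, and every point of $\Gamma$ with $t\le1$ lies in $\B$. Start Algorithm~\ref{alg} at that pair, in the direction of decreasing $t$. Then for almost every $\xi\in\Xi$ it converges quadratically to a KKT pair at $t=0$. The number $\mathcal N_\varepsilon$ of Newton steps needed for accuracy $\varepsilon\le1/2$ satisfies
\[
\E\,[\mathcal N_\varepsilon\mathbf 1_\Xi]\le CL^6N^{18}\sigma^{-4}\,\m(\B)+\log_2\log_2(1/\varepsilon).
\]
\end{corollary}

\begin{proof}
As in Lemma~\ref{lem:regular}, for almost every $\xi$ both $G$ and $J$ are nonsingular at the starting point. Then $\Gamma\cap\{t\le1\}$ is a compact one-dimensional manifold. Its boundary lies in $\{t=0\}\cup\{t=1\}$ and has only one point with $t=1$. So the arc from that point ends at $t=0$. Apply Theorems~\ref{thm:alg} and~\ref{thm:main}. \qed
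\end{proof}

For example, let $g$ be matrix-concave and independent of $t$, with a bounded feasible set and $g(x_0)\succ0$. Let $f_0$ be any $C^3$ objective, and take $f=(1-t)f_0+t\|x-x_0\|^2/2$. After rescaling, $\Xi$ can be any sufficiently small ball about $0$, and the starting pair is $(x_0+\xi_x,0)$.

\section{Applications and a counterexample}\label{sec:app}

\subsection{Problem classes of polynomial multiplicity}

We say that \eqref{prog} has \emph{$k$ nonconvex variables} if $x=(\theta,x')$ with $\theta\in\R^k$ and, for fixed $\theta$ and $t$, $f$ is convex and $g$ is matrix-concave in $x'$. The case $k=0$ is convex NLSDP. The case $k=m$ places no restriction on the data.

\begin{proposition}\label{prop:classes}
The following bounds hold:
\begin{itemize}
\item[(a)] if \eqref{prog} has $k$ nonconvex variables, then $\m(\B)\le C(5L/\sigma)^{2k}$;
\item[(b)] if $f$ and $g$ are polynomials of degree at most two in $x$, then $\m(\B)\le2^{d+1}\binom Nd$.
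\end{itemize}
\end{proposition}

\begin{proof}
Fix $\eta$ and $t$, and omit $t$ from the notation.

\textbf{(a)} Let $\Theta$ be the orthogonal projection onto the $\theta$ coordinates, and let $\mathcal K=\{u\mid\|u\|\le2,\ y\preceq0\}$. On $\mathcal K$ the Hessian of the Lagrangian in $x'$ is positive semidefinite. Hence, for every $\epsilon>0$,
\begin{equation}\label{eq:hypo}
\la h,Mh\ra\ge-L\|h_\theta\|^2-2L\|h_\theta\|\|h_{x'}\|\ge-(L+L^2/\epsilon)\|h_\theta\|^2-\epsilon\|h\|^2 .
\end{equation}
Put $W=2\sigma\Id+(4L^2/\sigma)\Theta$. By \eqref{eq:hypo} with $\epsilon=\sigma$, the map $\Phi+W/2$ is monotone on $\mathcal K$.

The map $\widetilde H=H_\eta+W\Pi$ is injective on $\{\|z\|\le2\}$. Indeed, suppose that $\widetilde H(z)=\widetilde H(z')$, and take the inner product of the difference with $\Pi z-\Pi z'$. The term $z-\Pi z$ contributes a nonnegative amount, because $\Pi$ is a projection onto a convex set. The other terms contribute at least $\sigma\|\Pi z-\Pi z'\|^2$. So $\Pi z=\Pi z'$, and then $z=z'$.

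The Jacobian $\widetilde J=J_\eta+WD$ satisfies
\[
\|W^{-1/2}\widetilde Jh\|^2-\|W^{-1/2}J_\eta h\|^2=2\la Dh,J_\eta h\ra+\la Dh,WDh\ra\ge0 ,
\]
since $\la Dh,J_\eta h\ra\ge\la Dh,MDh\ra$. Thus $|\det J_\eta|\le|\det\widetilde J|$.

Let $\mathcal Z$ be a $\sigma$-net of the ball of radius $8L^2/\sigma$ in the range of $\Theta$, with at most $(1+16L^2/\sigma^2)^k\le(5L/\sigma)^{2k}$ points. For $\|z\|\le2$, the vector $W\Pi z$ is within $5\sigma$ of $\mathcal Z$. Therefore
\[
\int_{\|z\|\le2}|\det J_\eta|\,\rho(H_\eta)\,dz\le C\sum_{\zeta\in\mathcal Z}\int_{\|z\|\le2}|\det\widetilde J|\,\rho(\widetilde H-\zeta)\,dz\le C|\mathcal Z| ,
\]
where the last step uses injectivity. The left side is the expected number of solutions of $H_\eta=\xi$ with $\|z\|\le2$.

\textbf{(b)} For almost every $\xi$, both $G$ and $J_\eta$ are nonsingular at all solutions of $H_\eta=\xi$. Each solution gives a distinct zero $(x,y)=\Pi z$ of the polynomial system
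\[
\nabla f(x)+\nabla g(x)y+\eta_1x=\xi_x,\qquad yZ+Zy=0,\qquad\text{where }Z=g(x)+\xi_y-\eta_2y .
\]
At this zero $Z=\Pi_+G$. In the eigenbasis of $G$, the linearization of the second equation says exactly that $(dy,dZ)=(\Pi_-'(G)\,dG,\ \Pi_+'(G)\,dG)$ with $dG=dy+dZ$. So the zero is nonsingular, because $J_\eta$ is. The system has $m$ equations of bidegree at most $(1,1)$ in $(x,y)$ and $d$ equations of bidegree at most $(2,2)$. By the multihomogeneous B\'ezout theorem \cite{MS}, it has at most as many nonsingular zeros as the coefficient of $\alpha^m\beta^d$ in $(\alpha+\beta)^m(2\alpha+2\beta)^d$. This coefficient is $2^d\binom Nd$. \qed
\end{proof}

Thus the bounds in Theorem~\ref{thm:main} and Corollary~\ref{cor:global} are polynomial in $N$, $L$ and $1/\sigma$ for fixed $k$ in case (a), and for fixed $n$ in case (b).

Since \eqref{eq:endpoint} holds for all KKT pairs at once, case (a) also allows us to find the pairs that the homotopy does not reach. An \emph{approximate zero} is a point from which Newton's method converges quadratically, starting with the first step.

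\begin{corollary}\label{cor:all}
Let \eqref{prog} be independent of $t$ and have $k$ nonconvex variables, and let $0<\alpha<1$. Using $(NL/(\sigma\alpha))^{O((k+1)^2)}$ evaluations of $\Phi$ and eigenvalue decompositions, one can compute a list with the following property. With probability at least $1-\alpha$, it contains an approximate zero for every solution of $H(z)=\xi$ with $\|z\|\le1$. In particular, it locates a global minimizer whenever one corresponds to such a solution.
\end{corollary}

\begin{proof}
Let $K=CL^6N^{18}\sigma^{-4}(5L/\sigma)^{2k}/\alpha$, so that $\Cl_\B\le K$ with probability at least $1-\alpha$. Assume this event, and let $z^*$ be a solution with $\|z^*\|\le1$. By \eqref{eq:endpoint} and Lemma~\ref{lem:smooth}, $\|J(z^*)^{-1}\|\le K/L$, and $\|H''\|\le60LK^2$ within distance $1/(20K^3)$ of $z^*$. So every point within $c_1K^{-3}$ of $z^*$ is an approximate zero, for an absolute constant $c_1>0$.

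Let $\epsilon=c_2K^{-5}$ with $c_2$ small. The map $z\mapsto z-J(z^*)^{-1}(H(z)+\epsilon\Pi z-\xi)$ is a contraction of the ball of radius $4K\epsilon$ about $z^*$. Let $z_\epsilon$ be its fixed point, and put $u_\epsilon=\Pi z_\epsilon$.

For $\theta$ in the range of $\Theta$, consider the variational inequality on $\mathcal K$ with the operator
\[
u\mapsto\Phi(u)-\xi+\epsilon u+(3L^2/\epsilon)(\Theta u-\theta).
\]
By \eqref{eq:hypo}, this operator is strongly monotone with modulus $\epsilon/2$. So the solution $u(\theta)$ is unique and $(6L^2/\epsilon^2)$-Lipschitz in $\theta$. The projection method computes it to accuracy $\epsilon$ in $K^{O(1)}$ steps. Moreover, $u(\Theta u_\epsilon)=u_\epsilon$.

Let $\theta$ run through a grid of $K^{O(k)}$ points that is $\epsilon^3$-dense in the ball of radius $2$. For each computed solution $u$, put $u-\Phi(u)+\xi$ on the list. One of these $u$ is within $(4K+6L^2+1)\epsilon$ of $\Pi z^*$. Since $z^*=\Pi z^*-\Phi(\Pi z^*)+\xi$, the listed point is within $CK^2\epsilon\le c_1K^{-3}$ of $z^*$. \qed
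\end{proof}

\subsection{An instance without a Lagrangian}

The normal map, the curve and the multiplicity make sense for any complementarity problem. However, Theorem~\ref{thm:main} is false without the symmetry used in Lemma~\ref{lem:lag}.

\begin{example}
Let $h_0=t$, write $s_+=\max\{s,0\}$, and consider
\[
v_j=\bigl(h_{j-1}-\tfrac12+\xi_j\bigr)_+,\qquad h_j=\bigl(4h_{j-1}-8v_j-\tfrac12+\xi_j'\bigr)_+,\qquad j=1,\dots,k .
\]
This is a linear complementarity problem of order $2k$ with a unit lower triangular matrix of bounded norm. It has exactly one solution, and this remains true after any nonnegative diagonal regularization. So its multiplicity is at most $2$.

Suppose that all entries of $\xi$ have modulus at most $1/100$. Then all variables are $O(1)$ for $t\in[0,1]$. The continuous map $h_{j-1}\mapsto h_j$ sends $0$ and $1$ to $0$, and it sends $1/2$ to a value above $1$. By induction, $h_{k-1}$ sweeps $[0,1]$ at least $2^{k-1}$ times as $t$ runs through $[0,1]$. In each sweep the argument of $v_k$ changes sign. The expected number of inertia changes is therefore exponential in $k$, even for noise of inverse polynomial scale.
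\end{example}

\section{Conclusion}\label{sec:con}

After a small canonical perturbation, folds, singular strata and inertia changes raise the cost of Newton continuation for NLSDP only by a polynomial factor. The remaining factor is the number of stationary points of the nearby penalty functions. The inertia stratification serves both to measure the KKT manifold and to move along it.

The result has three limits. It concerns the perturbed problem, and it does not bound the cost for a given degenerate instance. The multiplicity can be exponential, as it is for a concave quadratic function on a box. The end point of the curve is a KKT pair, which need not be a local minimizer. We do not know whether $\m$ can be replaced by the expected number of KKT pairs of \eqref{prog} itself, that is, by the count at $\eta=0$.

\appendix
\normalsize
\section{Smoothness of the extended pieces}\label{app:smooth}

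\begin{proof}[of Lemma~\ref{lem:smooth}]
Write $\delta=\delta_2(\bar w)$. The ball has radius at most $\min\{\delta,1\}/4$, so \eqref{eq:L} applies on it. If $p=0$ or $p=n$, then $\Pi_p$ is a linear projection and the claim is clear. Otherwise $\lambda_p\ge0\ge\lambda_{p+1}$ and $\lambda_p-\lambda_{p+1}\ge\delta$ at $\bar w$. On the ball we therefore have
\[
\lambda_p\ge-\delta/4,\qquad\lambda_{p+1}\le\delta/4,\qquad\lambda_p-\lambda_{p+1}\ge\delta/2 .
\]
It follows that $\max\{|\lambda_i|,|\lambda_j|\}\le\frac32(\lambda_i-\lambda_j)$ whenever $i\le p<j$.

Near any point of the ball, the matrix part of $\Pi_p$ is the matrix function of a smooth scalar function that equals $0$ near $\lambda_1,\dots,\lambda_p$ and the identity near $\lambda_{p+1},\dots,\lambda_n$. Its first divided differences at the eigenvalues are $0$, $1$ or $-\lambda_j/(\lambda_i-\lambda_j)$ with $i\le p<j$. They are at most $3/2$ in modulus. A second divided difference vanishes if all three eigenvalues lie in the same group. If $\lambda_i$ lies in one group and $\lambda_j,\lambda_k$ in the other, its modulus is
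\[
\frac{|\lambda_i|}{|\lambda_i-\lambda_j|\,|\lambda_i-\lambda_k|}\le\frac3\delta .
\]
By the Daleckii--Krein formulas \cite[Chapter~V]{Bha}, the first derivative acts in the eigenbasis as the Hadamard product with the first divided differences. The second derivative sends $(A,B)$ to the matrix with entries $\sum_k[\lambda_i,\lambda_k,\lambda_j](A_{ik}B_{kj}+B_{ik}A_{kj})$, where the bracket is the second divided difference. Hence $\|\Pi_p'\|\le3/2$ and $\|\Pi_p''\|\le6/\delta$. The chain rule gives $\|H_p''\|\le\frac94L+6(L+1)/\delta\le12\Lambda(\bar w)$. \qed
\end{proof}

\section{Analysis of one iteration}\label{app:step}

\begin{proof}[of Lemma~\ref{lem:step}]
Write $r$, $\nu$, $T$ and $\dot\phi$ for the values at $(w,p)$. Both $r$ and $\nu$ are positive, since otherwise $w=\bar w$ and $\xi$ would not be regular. Until the final step count, the constants in $O(\cdot)$ do not depend on $c$.

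\emph{Step 1: normal form.} Use the coordinates $v=(w'-w)/r$, and let $\bar v$ correspond to $\bar w$, so that $\|\bar v\|\le c^2\nu^2$. The function $1/\Lambda$ is $1$-Lipschitz and $r\le1/(32\Lambda(w))$. Hence $\Lambda$ varies by a factor of at most $2$ on the ball $\|v\|\le1$, and this ball lies in the ball of Lemma~\ref{lem:smooth} about $\bar w$. With $\dagger$ denoting the pseudoinverse, define
\[
\psi(v)=r^{-1}H_p'(w)^\dagger\bigl(H_p(w+rv)-\xi\bigr)\in T^\perp .
\]
Then $\psi'(0)$ is the orthogonal projection onto $T^\perp$, and $\|\psi''\|\le24\Lambda(w)r/\varsigma(w)\le1$. Since $\psi(\bar v)=0$, we have $\|\psi(0)\|\le2c^2\nu^2$.

For $|s|\le1/10$, the map $\gamma\mapsto\gamma-\psi(sT+\gamma)$ is a contraction of the ball of radius $1/10$ in $T^\perp$. So the zeros of $\psi$ in this cylinder form a curve $v(s)=sT+\gamma(s)$, and
\begin{equation}\label{eq:graph}
\|\gamma(s)\|=O(c^2\nu^2),\qquad\|\gamma'(s)\|=O(c\nu)\qquad\text{for }|s|\le4c\nu .
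\end{equation}
We have $\bar v=v(\bar s)$ with $|\bar s|\le c^2\nu^2$. As $\psi'$ is onto throughout the cylinder, increasing $s$ is the positive orientation.

If $\delta_1(w)<2r$, put $\varphi(v)=\phi(w+rv)/r$. On the unit ball the corresponding spectral value is at distance at least $\delta_2(w)/2$ from the others, and the others do not vanish. Thus $\|\nabla\varphi\|=1$ and $\|\varphi''\|\le4r/\delta_2(w)\le1$. Also $|\dot\phi|\le\nu$.

\emph{Step 2: slow variation.} We claim that
\begin{equation}\label{eq:slow}
\frac{r(w+rv)}r=1+O(c),\qquad\frac{\nu(w+rv)}\nu=1+O(\sqrt c)\qquad\text{for }\|v\|\le5c\nu .
\end{equation}
Indeed, $\varsigma$ and $\Lambda$ change by factors $1+O(\|v\|)$, and $T$ changes by $O(\|v\|)$. If $\delta_1(w)\ge2r$, then $\nu=1$ at both points. Otherwise $\nu=\min\{1,\max\{\sqrt{\delta_1/r},|\dot\phi|\}\}$ at both points, and $\dot\phi$ changes by $O(c\nu)$. For the second estimate we restrict to the vectors that occur below, namely $v=sT+O(c^2\nu^2)$ with $|s|\le4c\nu$; it is claimed and used only for these. They satisfy
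\[
|\varphi(v)-\varphi(0)|\le|s\dot\phi|+O(c^2\nu^2)=O(c\nu^2),
\]
so $\sqrt{\delta_1/r}$ changes by $O(\sqrt c\,\nu)$. This proves the claim.

\emph{Step 3: the pivot test.} If $\delta_1(w)\ge r$, then no spectral value vanishes for $\|v\|<1$, and the algorithm advances. Suppose that $\delta_1(w)<r$. By \eqref{eq:graph}, for $|s|\le4c\nu$,
\[
\varphi(v(s))=\varphi(0)+s\dot\phi+O(c^2\nu^2),\qquad\frac d{ds}\varphi(v(s))=\dot\phi+O(c\nu).
\]
Since $\varphi(\bar v)\ge0$, we have $\varphi(0)\ge-c^2\nu^2$. A pivot is chosen exactly when $\varphi(0)+2c\nu\dot\phi<0$. For small $c$ there are four cases.
\begin{itemize}
\item If $|\dot\phi|<\nu$, then $|\varphi(0)|=\nu^2$, so $\varphi(0)=\nu^2$. The algorithm advances, and $\varphi(v(s))>0$ on $[\bar s,c\nu]$.
\item If $\dot\phi=\nu$, the algorithm advances. The function $\varphi(v(s))$ is increasing, so it is positive on $(\bar s,c\nu]$.
\item If $\dot\phi=-\nu$ and $\varphi(0)\ge2c\nu^2$, the algorithm advances, and $\varphi(v(s))\ge c\nu^2-O(c^2\nu^2)>0$ on $[\bar s,c\nu]$.
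\item If $\dot\phi=-\nu$ and $\varphi(0)<2c\nu^2$, the algorithm pivots. The function $\varphi(v(s))$ is decreasing, positive just after $\bar s$, and negative at $3c\nu$. It has exactly one zero $s^+\in(\bar s,3c\nu)$.
\end{itemize}
In an advance, put $s^+=c\nu$. In every case $w^+=w+rv(s^+)$ is a zero of $\mathcal F$ on $\Gamma$, and the arc from $\bar w$ to $w^+$ has its interior in $\St_p$.

\emph{Step 4: Newton convergence.} By affine invariance, the iterates are those for the system $(\psi,\la T,v\ra-c\nu)$ in an advance and for $(\psi,\varphi)$ in a pivot. Both systems have second derivatives bounded by $2$. At $v=0$, the inverse Jacobian has norm $1$ in the first case and at most $3/\nu$ in the second. The errors $e_j=\|w^j-w^+\|/r$ start from $e_0=O(c\nu)$. So for small $c$,
\[
e_{j+1}\le Ce_j^2\ \text{ in an advance},\qquad e_{j+1}\le Ce_j^2/\nu\ \text{ in a pivot}.
\]
In both cases $e_j\le2^{-2^j}$ and $e_{j+1}\le e_j/2$. The latter gives
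\[
re_j\le\|w^j-w^{j-1}\|\le2re_{j-1}.
\]
By Lemma~\ref{lem:regular}, the curve runs in $\St_{p^+}$ after $w^+$, unless $t=0$ there. So a pair that passes the stopping test represents $w^+$.

\emph{Step 5: the cost of an advance.} Here $e_2=O(c^4\nu^4)$, and \eqref{eq:slow} applies at $w^3$. So the test is passed by the third step. The arc has length at least $cr\nu/2$. By \eqref{eq:slow}, the product $r\nu$ along it is at most twice its value at $w$. Finally $1/(r\nu)\le1/r+1/\sqrt{r\delta_1}$ at every point of an open stratum. These facts prove (a).

\emph{Step 6: the cost of a pivot.} Let $\phi\ne t$ and $\chi=\chi(w^+)$. Let $r_+$, $\nu_+$, $\varsigma_+$ and $T_+$ be the values at $(w^+,p^+)$. All Newton iterates lie in the ball of Lemma~\ref{lem:smooth} about $w^+$, so the test is well defined. Apply \eqref{eq:slow} with center $(w^+,p^+)$ and $s=0$. It shows that the test is passed as soon as $2re_{j-1}\le c^2r_+\nu_+^2/2$.

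We have $\varsigma_+\ge\chi$ and $\chi\le2L$, so $r/r_+\le4L/\chi$. The component of $T_+$ normal to the wall has length $\nu_+$. Since $H_{p^+}'T_+=0$, the tangential component has length at most $2L\nu_+/\chi$. As $T_+$ is a unit vector, $1/\nu_+\le4L/\chi$. Therefore
\[
\frac r{r_+\nu_+^2}\le\Bigl(\frac{4L}\chi\Bigr)^3 ,
\]
and $O(\log(4L/\chi))=O(L/\chi)$ steps suffice. This proves (b). \qed
\end{proof}

\end{document}
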